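# Limits of the Matrix Test for Supermodularity in Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

Long, Qi and Zhang solve two-stage distributionally robust problems with supermodular second-stage costs under mean and mean absolute deviation information. They also characterize the constraint matrices that guarantee supermodularity for all costs and right-hand sides. We show that these matrices do not capture supermodular linear recourse, even approximately, and even if the second stage may be rewritten with any number of variables and constraints. Their value functions obey a nine-point linear inequality that an explicit supermodular recourse function of three parameters violates. With four uncertain parameters, or with two uncertain parameters and two first-stage variables, there is no constant approximation factor. Specifically, for a supermodular second stage with $3N+2$ constraints, the best factor on a suitable box lies between $(N-1)/2$ and $N/2+1$. Finally, for a deadline feasibility problem, a qualifying reformulation exists but needs exponentially many constraints.

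*Key words:* distributionally robust optimization; supermodularity; circuits; extended formulations; lower bounds

## 1. Introduction

A second-stage cost can be written as a linear program in many ways. The worst-case expected cost depends only on the function represented, whereas a structural test examines the chosen matrices. When a model fails such a test, it is natural to look for a better formulation.

This issue arises in the work of Long et al. (2024) on two-stage distributionally robust optimization (DRO) with known supports, means and bounds on mean absolute deviations (MADs). Their Theorem 1 gives an exact reformulation with $2n+1$ copies of the second stage per scenario, provided the cost is supermodular in the $n$ uncertain parameters. Their Theorem 2 characterizes the matrices for which this holds for every cost vector and right-hand side. We call these matrices, and the resulting value functions, *certified*.

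A supermodular cost can fail the test merely because of a redundant constraint. We ask whether failure is always an accident of the formulation: does every supermodular linear recourse function have a certified reformulation, or at least a certified approximation? We answer both questions negatively.

One related stream of research derives complementarity from constraint structure. Gale and Politof (1981) and Granot and Veinott (1985) treat networks, Provan (1987) treats general linear models, and Chen et al. (2021) characterize the preservation of supermodularity under maximization. Zhou et al. (2026) apply the matrix tests to network interdiction and obtain weaker conditions by using parameter values. These studies start from a given constraint system, while our bounds cover all systems representing a given function.

A second stream concerns expressive power. Živný et al. (2009) find Boolean submodular functions that binary submodular functions cannot express, even with auxiliary variables. Ostrovsky and Paes Leme (2015) find gross substitutes valuations that are not endowed assignment valuations, and Husić et al. (2022) obtain a stronger separation for valuated matroids. Our question is in the same spirit, but it concerns continuous parameters and real matrices that need no underlying graph. Borgwardt and Brugger (2022) show that circuits of a polyhedron, unlike its edge directions, need not come from an extended formulation. We show that certain unwanted kinds of circuits occur in every formulation. To our knowledge, the reformulation question for the test of Long et al. has not been resolved before.

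The paper makes three contributions.

1. We prove a nine-point inequality for all certified functions that are finite on $[-3,3]^3$. It separates them, by an explicit margin, from a nondecreasing supermodular linear recourse function.
2. We show that the approximation factor is unbounded in fixed dimension, and we determine it up to an additive constant for an explicit family on suitable boxes. Two uncertain parameters suffice when there are also two first-stage variables. Every formulation with one uncertain parameter is certified.
3. We examine two familiar structures. Unmet demand under the forest constraints of $K_4$ has no certified representation on $\mathbb R^6$. A deadline feasibility problem with $2K+1$ constraints needs exactly $2^K$ constraints in certified form.

Section 2 develops the tools, Sections 3 and 4 give the two main separations, Section 5 treats the applications, and Section 6 concludes. Proofs are in the Appendix.

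**Notation and convention.** We write $[N]=\{1,\dots,N\}$, $t^+=\max\{t,0\}$ and $z(A)=\sum_{i\in A}z_i$. The indicator vector of $A$ is $1_A$, and $\wedge,\vee$ denote the componentwise minimum and maximum. A function $g$ is supermodular if $g(z)+g(z')\le g(z\wedge z')+g(z\vee z')$ for all $z,z'$. The slopes of an affine function $F$ are $\partial_kF$. Infeasible minimization problems have value $+\infty$.

## 2. Certified Recourse Functions

### 2.1. Model

The second-stage cost is
$$g(x,z)=\min\{b^\top y: Wx+Uy\ge Vz+v^0\},$$
where $x$ is the first-stage decision, $U\in\mathbb R^{r\times m}$ and $V\in\mathbb R^{r\times n}$. By Theorem 2 of Long et al. (2024), it is supermodular in $z$ for all $x,b,v^0$ exactly when the following condition holds. Here the subscript $I$ selects rows, $(V_I)_i$ is the $i$th column of $V_I$, and span denotes the column space.

> **(C)** Either $\operatorname{rank}U=r$, or, whenever $|I|=\operatorname{rank}U+1$, $\operatorname{rank}U_I=\operatorname{rank}U$, $\beta\ge0$ and $V_I\beta\in\operatorname{span}(U_I)$, every $\beta_i(V_I)_i$ lies in $\operatorname{span}(U_I)$.

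**Definition 1.** A pair $(U,V)$ is *certified* if it satisfies (C). A function $h$ is *certified* if it is finite somewhere and
$$h(z)=\min\{b^\top y:Uy\ge Vz+v\}\tag{1}$$
for some certified pair and some $b,v$. The dimensions $r,m$ and the real entries are unrestricted.

**Definition 2.** Let $g\ge0$, $\rho\ge1$ and $\varepsilon\ge0$. A function $h$ is a *$(\rho,\varepsilon)$-approximation* of $g$ on $\mathcal B$ if $g-\varepsilon\le h\le\rho g+\varepsilon$ on $\mathcal B$.

This is the appropriate notion for DRO. The pointwise bounds imply the same bounds on worst-case expectations for every mean–MAD ambiguity set supported on a box $\mathcal B$. The converse also holds, since a MAD bound of zero gives a point mass.

Condition (C) combines invariance in the costs with invariance in the right-hand side. Neither requirement alone restricts what can be represented.

**Proposition 1.** *Let $g:\mathbb R^n\to\mathbb R$ be a supermodular maximum of finitely many affine functions. Then $g$ has a formulation (1) whose value function, whenever finite, is supermodular for every $b$. It also has a formulation with this property for every $v$.*

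### 2.2. Exchanges between dual solutions

A *circuit* is a nonzero vector of $\ker U^\top$ with inclusion-minimal support. The next lemma restates the sign check in Algorithm 2 of Long et al. (2024).

**Lemma 1.** *The pair $(U,V)$ is certified if and only if every circuit $\eta$ satisfies $V^\top\eta\ge0$ or $V^\top\eta\le0$.*

In particular, every pair with $n=1$ is certified. The decomposition of Rockafellar (1969), used as in the literature on substitutes and complements, now gives an exchange property.

**Lemma 2.** *Let $(U,V)$ be certified and $U^\top\alpha=U^\top\beta$. There is a vector $\alpha\sqcap\beta$ with*
$$U^\top(\alpha\sqcap\beta)=U^\top\alpha,\qquad \alpha\wedge\beta\le\alpha\sqcap\beta\le\alpha\vee\beta,\qquad V^\top(\alpha\sqcap\beta)\le V^\top\alpha\wedge V^\top\beta.$$

The vector $\alpha\sqcup\beta=\alpha+\beta-\alpha\sqcap\beta$ also lies componentwise between $\alpha$ and $\beta$. For a formulation (1), define
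$$Q_k=\{\eta\ge0:U^\top\eta=kb\},\qquad L_\eta(z)=\eta^\top(Vz+v).$$
Weak duality gives $L_\eta\le kh$ for $k>0$ and $\eta\in Q_k$. We call $L_\eta$ a *dual bound* when $\eta\in Q_1$. Wherever $h$ is finite, some dual bound is tight.

Our main tool uses the fact that a single exchange serves two pairs of dual solutions with the same difference. One pair accumulates the given bounds, and the other records what is left over.

**Lemma 3.** *Let $L_1,\dots,L_N$ be dual bounds of a certified formulation of $h$. There are affine functions $E_{ij}$, $1\le i\le j\le N$, with $E_{ii}=0$ and the following properties. Put*
$$T_{ij}=L_i+\dots+L_j-E_{ij}\quad(i\le j),$$
$$D_{ij}=L_i+L_j+E_{i+1,j}+E_{i,j-1}-E_{ij}\quad(i<j).$$
*Then, for $i<j$,*
$$T_{ij}\le h,\qquad E_{ij}\le(j-i)h,\qquad D_{ij}\le(j-i)h,\tag{2}$$
$$\nabla E_{ij}\le(\nabla L_i+\nabla E_{i+1,j})\wedge(\nabla L_j+\nabla E_{i,j-1}).\tag{3}$$
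*If only a subset of the columns of $V$ forms a certified pair with $U$, the same holds with (3) restricted to those coordinates.*

Supermodularity itself requires only one exchange at a time. We verify our examples with the following criterion.

**Lemma 4.** *Let $g$ be the maximum of a finite family of affine functions. Suppose that for any two members $\ell,\ell'$ with incomparable gradients, there is an affine $f$ with*
$$f\le g,\qquad \ell+\ell'-f\le g,\qquad \nabla f\ge\nabla\ell\vee\nabla\ell'.$$
*Then $g$ is supermodular.*

## 3. A Nine-Point Inequality

Three dual bounds already give a restriction that involves only function values.

**Theorem 1.** *Every certified function $h$ that is finite on $[-3,3]^3$ satisfies*
$$\begin{aligned}
&2h(-2,0,1)+3h(\tfrac13,-\tfrac53,\tfrac13)+2h(1,0,-2)\\
&\quad\le h(1,1,1)+2h(-1,1,-1)+h(1,-1,-1)+h(3,-3,-3)\\
&\qquad+h(-1,-1,1)+h(-3,-3,3).
\end{aligned}\tag{4}$$

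To see that (4) does not follow from convexity and supermodularity, consider the linear recourse function
$$g^\circ(z)=\max\Big\{0,\ z_1+z_2,\ z_1+z_3,\ z_2+z_3,\ 1+\sum_{i=1}^3\big(z_i+(z_i-1)^+\big)\Big\}.$$

**Corollary 1.** *The function $g^\circ$ is nondecreasing and supermodular. Every certified $(\rho,\varepsilon)$-approximation of $g^\circ$ on $[-3,3]^3$ satisfies*
$$2\rho+7\varepsilon\ge3.$$

Thus a purely additive approximation has error at least $1/7$, and a purely multiplicative one has factor at least $3/2$. Enlarging the formulation cannot reduce these bounds.

The mechanism is visible in the three pieces $z_i+z_j$. The sum of any two of them lies below $g^\circ$. A certified formulation would force the sum of all three to do so as well. At $(1,1,1)$, however, that sum is $6$ and $g^\circ$ is $4$.

## 4. Unbounded Approximation Factors in Fixed Dimension

We next replace three pieces by $N$ pieces while keeping the dimension fixed. For $N\ge3$, let $M=8^N$ and $t_l=M^l$. For $z\in\mathbb R^4$, put
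$$\xi_l(z)=t_lz_1+\frac{z_2}{t_l}+\frac{z_3}{t_l^2}-t_l^2,\qquad l\in[N],$$
$$g_N(z)=\max\Big\{0,\ z_4+\max_{l\in[N]}\xi_l(z),\ 2z_4+\sum_{l\in[N]}\xi_l(z)^+\Big\}.$$
This is the value of a linear program with complete recourse and $3N+2$ constraints:
$$\min\Big\{y_0:\ y_0\ge0,\ \ y_0\ge2z_4+\sum_ly_l,\ \ y_0\ge z_4+\xi_l(z),\ \ y_l\ge\xi_l(z),\ \ y_l\ge0\ \ (l\in[N])\Big\}.$$

**Theorem 2.** *For every $N\ge3$, the following hold.*

1. *The function $g_N$ is nonnegative, nondecreasing and supermodular.*
2. *There is a bounded box on which $g_N$ has no certified $\big(\frac{N-1}2,1\big)$-approximation. This remains true if (C) is imposed only on $U$ and the first two columns of $V$.*
3. *The function $g_N$ has a certified $\big(\frac N2+1,0\big)$-approximation on $\mathbb R^4$.*

Part 2 has two readings. If all four coordinates are uncertain, the obstruction does not involve the first stage. If $(z_3,z_4)$ is instead the first-stage decision, it applies with only two uncertain parameters, for every choice of $W$.

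The proof shows that the sum of all $N$ pieces $z_4+\xi_l$ is nearly a dual bound, as far as its slope in $z_4$ is concerned. That slope is $N$, whereas the slopes of $g_N$ in $z_4$ are at most $2$. Rapid growth in the first coordinate and rapid decay in the second keep the leftovers $E_{ij}$ small.

## 5. Applications

### 5.1. Unmet demand under forest constraints

Let $z\in\mathbb R^6$ be demands on the edges of $K_4$, and let $\operatorname{rk}(A)$ be the size of a largest forest in the edge set $A$. By the min–max formula for submodular polyhedra (Edmonds 1970), the least unmet demand is
$$g^{\rm for}(z)=\min\{1^\top y:y\ge0,\ z(A)-y(A)\le\operatorname{rk}(A)\ \ \forall A\}=\max_A\{z(A)-\operatorname{rk}(A)\}.$$

**Proposition 2.** *The function $g^{\rm for}$ is supermodular, and every certified $h$ satisfies $\sup_{z\in\mathbb R^6}|h(z)-g^{\rm for}(z)|\ge1/8$.*

The matroid of $K_4$ is a classical obstruction to assignment representations; see Ostrovsky and Paes Leme (2015). Here it obstructs all certified matrices. The configuration used in the proof was suggested by the rank method of Razborov (1990).

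### 5.2. Project deadlines

A certified reformulation can also exist and be prohibitively large. Consider $K$ consecutive phases, each with two parallel activities of durations $z_{k1}$ and $z_{k2}$. The project meets the deadline $K$ when the $2K+1$ constraints
$$y_k\ge z_{k1},\quad y_k\ge z_{k2}\quad(k\in[K]),\qquad\sum_ky_k\le K$$
are feasible. Let $\mathcal Z$ be the set of such $z$. Since $\mathcal Z$ is closed downward, the cost that equals $0$ on $\mathcal Z$ and $+\infty$ elsewhere is supermodular.

**Theorem 3.** *Suppose that $(U,V)$ is certified and that $\{z:\exists y,\ Uy\ge Vz+v\}$ agrees with $\mathcal Z$ on $[0,2]^{2K}$. Then $r\ge2^K$, and this bound is attained.*

Listing every path through the project is therefore a smallest certified formulation.

## 6. Conclusion

The tractability theorem of Long et al. (2024) applies to all our examples, so it reaches substantially further than their matrix test. Reformulation and constant-factor approximation cannot close this gap. A test that covers every supermodular linear recourse function must use information about the costs or the right-hand side.

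Three questions remain open here. We do not know whether every supermodular linear recourse function of two parameters, with no first-stage variables, is certified. We do not know whether a constant factor suffices for three such parameters. Finally, our bounds require approximation on a box or on the whole space. They do not determine which set functions are restrictions of certified functions to $\{0,1\}^n$.

## Appendix: Proofs

### A.1. Proof of Proposition 1

For the first claim, use one variable $y$ that is bounded below by every piece of $g$. The value is $bg$ for $b\ge0$ and $-\infty$ otherwise.

For the second, let $P$ be the set of $u=(p,c)$ with $p^\top z+c\le g(z)$ for all $z$. This is the convex hull of the pieces of $g$ plus the ray generated by $(0,-1)$. It contains no line, so $P=\{u:Au\le d\}$ with $A$ of full column rank. Include the row $0\le1$ in this description.

Let the columns of $U$ span $\ker A^\top$, and put $b=U^\top d$. Then $u\mapsto d-Au$ maps $P$ bijectively onto $Q_1$. One coordinate is identically $1$ on $Q_1$, so the inverse map can be written as $(p,c)=(V^\top\eta,v^\top\eta)$. By duality, (1) has value $g$.

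For any other vector $v'$, we have $v'^\top\eta=q^\top p+\lambda c+\kappa$ on $Q_1$ for some constants $q,\lambda,\kappa$. The new value is
$$\kappa+\sup_{(p,c)\in P}\{p^\top(z+q)+\lambda c\}.$$
For $\lambda>0$, this is the supermodular function $\kappa+\lambda g((z+q)/\lambda)$. For $\lambda=0$, it is a pointwise limit of such functions. For $\lambda<0$, it is identically $+\infty$. ∎

### A.2. Proof of Lemma 1

If $\operatorname{rank}U=r$, there are no circuits. Otherwise, for each $I$ in (C), the vectors of $\ker U^\top$ supported in $I$ form a line spanned by a circuit $\eta$. Moreover, $\operatorname{span}(U_I)=\eta_I^\perp$. Every circuit arises in this way: delete one row from its support, extend the remainder to a row basis, and restore the deleted row.

With $d=V^\top\eta$, condition (C) for $I$ says that $\beta\ge0$ and $d^\top\beta=0$ imply $\beta_id_i=0$ for all $i$. This holds exactly when $d$ does not have both a positive and a negative entry. ∎

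### A.3. Proof of Lemma 2

Every vector $\delta$ of a subspace is a sum of circuits of that subspace whose nonzero entries have the same signs as the corresponding entries of $\delta$ (Rockafellar 1969). Apply this to $\delta=\alpha-\beta\in\ker U^\top$.

Let $\delta'$ be the sum of the circuits in this decomposition with $V^\top\eta\ge0$, and let $\delta''=\delta-\delta'$. By Lemma 1, $V^\top\delta''\le0$. Each $\delta'_k$ lies between $0$ and $\delta_k$. Hence $\alpha\sqcap\beta=\alpha-\delta'=\beta+\delta''$ has the stated properties. ∎

### A.4. Proof of Lemma 3

Write $L_l=L_{\eta_l}$ with $\eta_l\in Q_1$, and put $\sigma_{ij}=\eta_i+\dots+\eta_j$. By induction on $j-i$, we construct vectors
$$\omega_{ij}\in Q_{j-i}\quad\text{with}\quad\sigma_{ij}-\omega_{ij}\in Q_1.$$
Take $\omega_{ii}=0$. For $i<j$, let
$$\alpha=\eta_i+\omega_{i+1,j},\qquad\beta=\eta_j+\omega_{i,j-1},\qquad\omega_{ij}=\alpha\sqcap\beta.$$
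Both $\alpha$ and $\beta$ lie in $Q_{j-i}$, so $\omega_{ij}$ and $\alpha\sqcup\beta$ do too. By induction,
$$\sigma_{ij}-\alpha=\sigma_{i+1,j}-\omega_{i+1,j}\ge0,\qquad\sigma_{ij}-\beta=\sigma_{i,j-1}-\omega_{i,j-1}\ge0.$$
Since $\omega_{ij}\le\alpha\vee\beta\le\sigma_{ij}$, we obtain $\sigma_{ij}-\omega_{ij}\in Q_1$.

Set $E_{ij}=L_{\omega_{ij}}$. Then $T_{ij}=L_{\sigma_{ij}-\omega_{ij}}$ and $D_{ij}=L_{\alpha\sqcup\beta}$. Weak duality gives (2), and Lemma 2 gives (3). For the last assertion, apply Lemma 2 using only the specified columns of $V$. ∎

### A.5. Proof of Lemma 4

Let $\ell$ be tight at $z$ and $\ell'$ be tight at $z'$. Choose $f$ as in the hypothesis. If the two gradients are comparable, take $f$ to be the piece with the larger gradient. With $u=z\wedge z'$,
$$\begin{aligned}
g(z\vee z')+g(u)&\ge f(z\vee z')+(\ell+\ell'-f)(u)\\
&=\ell(z)+\ell'(z')+(\nabla f-\nabla\ell)^\top(z-u)+(\nabla f-\nabla\ell')^\top(z'-u)\\
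&\ge g(z)+g(z').
\end{aligned}$$
∎

### A.6. Proof of Theorem 1

Choose dual bounds $L_1,L_2,L_3$ that are tight at $(-2,0,1)$, $(\frac13,-\frac53,\frac13)$ and $(1,0,-2)$, respectively. Apply Lemma 3.

In each line below, use (2) to bound the first term by $T_{ij}$ and the second by $E_{ij}$. The index pairs are $(1,3)$, $(2,3)$ and $(1,2)$ in turn:
$$\begin{aligned}
h(1,1,1)+2h(-1,1,-1)&\ge(L_1+L_2+L_3)(1,1,1)-2\partial_1E_{13}-2\partial_3E_{13},\\
h(1,-1,-1)+h(3,-3,-3)&\ge(L_2+L_3)(1,-1,-1)+2(\partial_1-\partial_2-\partial_3)E_{23},\\
h(-1,-1,1)+h(-3,-3,3)&\ge(L_1+L_2)(-1,-1,1)+2(\partial_3-\partial_1-\partial_2)E_{12}.
\end{aligned}$$
From (3),
$$\partial_1E_{13}-\partial_1E_{23}\le\partial_1L_1,\qquad\partial_3E_{13}-\partial_3E_{12}\le\partial_3L_3,$$
$$\partial_kE_{12}\le\partial_kL_k\quad(k=1,2),\qquad\partial_kE_{23}\le\partial_kL_k\quad(k=2,3).$$
Adding the three lines shows that the right side of (4) is at least
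$$\begin{aligned}
&\big[L_1(1,1,1)+L_1(-1,-1,1)-4\partial_1L_1\big]\\
&+\big[L_2(1,1,1)+L_2(1,-1,-1)+L_2(-1,-1,1)-4\partial_2L_2\big]\\
&+\big[L_3(1,1,1)+L_3(1,-1,-1)-4\partial_3L_3\big].
\end{aligned}$$
Since the $L_i$ are affine, the brackets equal $2L_1(-2,0,1)$, $3L_2(\frac13,-\frac53,\frac13)$ and $2L_3(1,0,-2)$. Their sum is the left side of (4). ∎

### A.7. Proof of Corollary 1

Let $s=z_1+z_2+z_3$. The pieces of $g^\circ$ are $0$, the three functions $s-z_i$, and
$$m_A=1+s+\sum_{i\in A}(z_i-1),\qquad A\subseteq[3].$$
All have nonnegative gradients, so $g^\circ$ is nondecreasing. Incomparable gradients occur only within the second group or within the third. For $\{i,j,l\}=[3]$,
$$(s-z_i)+(s-z_j)=m_{\{l\}}+0,\qquad m_A+m_{A'}=m_{A\cup A'}+m_{A\cap A'}.$$
Lemma 4 applies, with $f$ the first term on each right side.

For $g^\circ$, the three function values on the left of (4) are $1,\frac23,1$, so the left side is $6$. On the right, $g^\circ(1,1,1)=4$ and the other five values are zero. Each side has total weight $7$. A certified $(\rho,\varepsilon)$-approximation therefore satisfies $6-7\varepsilon\le4\rho+7\varepsilon$. ∎

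### A.8. Proof of Theorem 2

**Part 1.** The pieces of $g_N$ are $0$, $\ell_l=z_4+\xi_l$, and $m_A=2z_4+\sum_{l\in A}\xi_l$ for $A\subseteq[N]$. All have nonnegative gradients. Every pair with incomparable gradients is covered by one of the identities
$$\begin{aligned}
\ell_i+\ell_j&=m_{\{i,j\}}+0&&(i\ne j),\\
\ell_i+m_A&=m_{A\cup\{i\}}+z_4&&(i\notin A),\\
m_A+m_{A'}&=m_{A\cup A'}+m_{A\cap A'}.
\end{aligned}$$
Since $z_4=\frac12(m_\emptyset+0)\le g_N$ and $\nabla\xi_l\ge0$, Lemma 4 applies.

**Part 2.** Put $G=\frac{N-1}2g_N+1$. Suppose that for every positive integer $R$ there is a formulation (1), certified in its first two columns, whose value satisfies
$$g_N-1\le h_R\le G\quad\text{on }\mathcal B_R=[-R,R]^4.$$
We derive a contradiction in four steps.

*Step 1: passage to the whole space.* On $\mathcal B_R$, the function $h_R$ is the maximum of the finitely many dual bounds given by the vertices of $Q_1$. Also $h_R\ge\ell_l-1$ there. The minimax theorem therefore gives a dual bound $L_l$ with $L_l\ge\ell_l-1$ throughout $\mathcal B_R$. Apply Lemma 3 to these bounds.

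On $\mathcal B_1$, the $L_l$ are bounded above and below, uniformly in $R$. The functions $E_{ij}$ and $T_{ij}$ are uniformly bounded above there, and their sum is uniformly bounded. Thus all these affine functions have bounded coefficients.

Pass to a convergent subsequence as $R\to\infty$, and keep the same names for the limits. They satisfy (3) in coordinates 1 and 2. On all of $\mathbb R^4$, they satisfy
$$L_l\ge\ell_l-1,\qquad T_{ij}\le G,\qquad E_{ij}\le NG,\qquad D_{ij}\le NG.\tag{5}$$

An affine function that is bounded below is constant, so $\nabla L_l=\nabla\ell_l$. Since $G$ is nondecreasing, (5) implies $\nabla E_{ij}\ge0$ and $\nabla T_{ij}\ge0$. Since the slopes of $G$ in $z_4$ are at most $N-1$, we also have $\partial_4T_{1N}\le N-1$. Put $s_{ij}=\partial_4E_{ij}$. As $\partial_4T_{1N}=N-s_{1N}$, we obtain
$$s_{1N}\ge1.\tag{6}$$

*Step 2: bounds on the leftovers.* Fix $i<j$, and let $i\le p\le q\le j$. Iterating the first bound of (3) in coordinate 1 and the second in coordinate 2 gives
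$$0\le\partial_1E_{pq}\le\sum_{l=p}^{q-1}t_l\le\frac{2t_j}M,\qquad0\le\partial_2E_{pq}\le\sum_{l=p+1}^q\frac1{t_l}\le\frac2{Mt_i}.$$
From $\partial_3T_{pq}\ge0$, we get
$$0\le\partial_3E_{pq}\le\sum_{l=p}^qt_l^{-2}\le2t_i^{-2}.$$
Since $G(0)=1$ and $t_j^2\ge N+1$, (5) gives $E_{pq}(0)\le t_j^2$ and
$$E_{pq}(0)=\sum_{l=p}^qL_l(0)-T_{pq}(0)\ge-\sum_{l=p}^q(t_l^2+1)-1\ge-3t_j^2.$$
For affine $F$, define
$$\varphi(F)=\frac{\partial_1F}{t_j}+t_i\,\partial_2F-\frac{t_i^2}M\,\partial_3F+\frac{F(0)}{Mt_j^2}.$$
The preceding estimates yield
$$|\varphi(E_{pq})|\le5/M.\tag{7}$$

*Step 3: a test point.* Let $\lambda=Mt_j^2$ and $\hat z=\lambda\,(1/t_j,\ t_i,\ -t_i^2/M,\ -1)$. Every affine $F$ satisfies
$$F(\hat z)/\lambda=\varphi(F)-\partial_4F.\tag{8}$$
With $\psi(u)=u-u^2/M$, this gives
$$\xi_l(\hat z)/\lambda=\psi(t_l/t_j)+\psi(t_i/t_l).$$
We have $\psi(1)=1-1/M$. For integers $k\ge1$, we have $\psi(M^k)\le0$ and $0\le\psi(M^{-k})\le M^{-k}$. Hence $\xi_l(\hat z)/\lambda$ lies in $[1-1/M,1]$ for $l\in\{i,j\}$, and is at most $2/M$ otherwise. Moreover,
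$$\sum_l\frac{\xi_l(\hat z)^+}{\lambda}\le2\Big(1-\frac1M+\frac1{M-1}\Big)\le2+\frac2M.$$
Since $\hat z_4=-\lambda$, it follows that $g_N(\hat z)\le2\lambda/M$. Using $1\le\lambda/M$, we conclude that
$$G(\hat z)\le N\lambda/M,\qquad L_i(\hat z)\ge-2\lambda/M,\qquad L_j(\hat z)\ge-2\lambda/M.\tag{9}$$

*Step 4: the recursion.* Evaluate $D_{ij}\le NG$ at $\hat z$ and divide by $\lambda$. By (7), (8) and (9),
$$\frac{N^2}M\ge-\frac4M-\frac{15}M-s_{i+1,j}-s_{i,j-1}+s_{ij}.$$
This holds for all $i<j$. Since $s_{ii}=0$, induction on $j-i$ gives
$$s_{1N}\le(2^{N-1}-1)\,\frac{N^2+19}{8^N}<1,$$
where we used $N^2+19\le4^N$ for $N\ge3$. This contradicts (6).

**Part 3.** Take
$$h=\Big(2z_4+\sum_l\xi_l^+\Big)^++\sum_l\ell_l^+.$$
Clearly $h\ge g_N$, and the first term is at most $g_N$. For $i\ne j$, we have $\ell_i^++\ell_j^+\le g_N$. Averaging over pairs gives $\sum_l\ell_l^+\le\frac N2g_N$.

The function $h$ is the minimum of $y_0+\sum_ly'_l$ subject to
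$$y_0\ge0,\quad y_0-\sum_ly_l\ge2z_4,\qquad y_l\ge0,\quad y_l\ge\xi_l,\quad y'_l\ge0,\quad y'_l\ge\ell_l\quad(l\in[N]).$$
There are two kinds of circuits. The first consists of the two rows bounding a single $y_l$ or $y'_l$. The second consists of the first two rows together with one row bounding each $y_l$. Their images under $V^\top$ are multiples of $\nabla\xi_l$, $\nabla\ell_l$ or $\nabla m_A$. These gradients are nonnegative, so Lemma 1 shows that $h$ is certified. ∎

### A.9. Proof of Proposition 2

For the pieces indexed by $A$ and $A'$, apply Lemma 4 with $f=z(A\cup A')-\operatorname{rk}(A\cup A')$. Submodularity of the rank verifies the hypothesis, so $g^{\rm for}$ is supermodular.

Suppose that $h$ is certified and $|h-g^{\rm for}|\le\varepsilon<\infty$ everywhere. Each dual bound is at most $g^{\rm for}+\varepsilon$, so its gradient lies in $[0,1]^6$. Consequently, if $\alpha,\beta\in Q_1$ give gradients $1_A$ and $1_{A'}$, then $\alpha\sqcap\beta$ and $\alpha\sqcup\beta$ give exactly $1_{A\cap A'}$ and $1_{A\cup A'}$.

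For each triangle $A$, the linear program
$$\min_{y,z}\{b^\top y-z(A):Uy-Vz\ge v\}$$
is feasible and has value at least $-2-\varepsilon$. Its dual provides $\eta_A\in Q_1$ with $V^\top\eta_A=1_A$ and $L_{\eta_A}(z)\ge z(A)-2-\varepsilon$.

Name the triangles by their vertices, and put
$$\zeta=\big((\eta_{123}\sqcap\eta_{134})\sqcup(\eta_{134}\sqcap\eta_{124})\big)\sqcup(\eta_{124}\sqcap\eta_{234})\in Q_1.$$
Then $V^\top\zeta=1_J$, where $J=\{13,14,24\}$ is a tree. Since $L_\zeta(1_J)\le\varepsilon$, we have $L_\zeta(z)\le z(J)-3+\varepsilon$.

By Lemma 2, $\zeta$ is at most the componentwise maximum of the four vectors $\eta_A$. Hence $\sum_A\eta_A-\zeta\in Q_3$. Evaluate its bound at $1_\Pi$, where $\Pi=\{12,23,34\}$ is the complementary tree. We have $g^{\rm for}(1_\Pi)=0$, and each edge lies in two triangles. Therefore
$$3\varepsilon\ge3h(1_\Pi)\ge(6-8-4\varepsilon)-(-3+\varepsilon)=1-5\varepsilon,$$
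so $\varepsilon\ge1/8$. ∎

### A.10. Proof of Theorem 3

Let $a_1,\dots,a_N$, with $N=2^K$, be the indicator vectors of the paths that choose one activity from each phase. Then $\mathcal Z=\{z:a_i^\top z\le K\ \forall i\}$. These constraints, with $U=0$, are certified by Lemma 1. Thus the bound is attained.

For the lower bound, choose $y^*$ feasible at $z^*=(1,\dots,1)$. Let $C$ be the cone of vectors $\eta\ge0$ with $U^\top\eta=0$ that are supported on the rows active at $(y^*,z^*)$. By linear programming duality, $V^\top C$ is the normal cone at $z^*$ of the projected feasible set. That set agrees with $\mathcal Z$ near $z^*$, so
$$V^\top C=\operatorname{cone}\{a_1,\dots,a_N\}.$$
Choose $\eta_i\in C$ with $V^\top\eta_i=a_i$.

For $i<j$, Lemma 2 gives $\eta_i\sqcap\eta_j\in C$ and $V^\top(\eta_i\sqcap\eta_j)\le a_i\wedge a_j$. Every nonzero vector of $V^\top C$ has at least $K$ positive entries, while $a_i\wedge a_j$ has fewer. Hence
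$$\eta_0=\sum_{i<j}\eta_i\sqcap\eta_j\in C\qquad\text{satisfies}\qquad V^\top\eta_0=0.$$

Each $\eta_i$ is positive on some row $k_i$ outside the support of $\eta_0$. Otherwise $t\eta_0-\eta_i\in C$ for large $t$, which would put $-a_i$ in the nonnegative cone $V^\top C$.

If $k_i=k_j$ for some $i<j$, then $\eta_i\sqcap\eta_j\ge\eta_i\wedge\eta_j$ is positive on that row. So is $\eta_0$, a contradiction. The $N$ rows $k_i$ are therefore distinct, and $r\ge2^K$. ∎
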